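# The Limits of Sure Screening for Survival Data under Covariate-dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Summary

When censoring is independent of the covariates, rank screening retains effects of size $n^{-\kappa}$ among $p$ predictors if $\log p=o(n^{1-2\kappa})$. We determine what replaces this range when censoring depends on the covariates in an unknown way. For independent predictors and a bounded hazard that is monotone in each of $s$ active predictors, the boundary for sure screening by any method is
$$\log p\asymp\min\{n^{1-2\kappa},\ n^{2+1/(s-1)-(s+1)\kappa}\},$$
with no logarithmic gap. Consistent selection has the further threshold $\kappa=2/(s+1)$. For $s\ge4$, therefore, screening can succeed with signals that are smaller by a power of $n$ than those needed for selection. If the censoring time itself follows a monotone model, two unweighted Kendall correlations restore the range $\log p=o(n^{1-2\kappa})$, even under informative censoring. The minimum of two monotone censoring times is already as hard as the general case.

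**Some key words:** Covariate-dependent censoring; Minimax rate; Monotone hazard; Sure screening property; Transformation model.

## 1. Introduction

Studies relating gene expression to survival record thousands of predictors on a few hundred patients, some of whom are lost to follow-up. The reasons for leaving may involve the same predictors as the disease. The patients who remain are then a selected group, and an important gene can appear unrelated to survival.

Sure independence screening (Fan & Lv, 2008) reduces such data to fewer than $n$ predictors while retaining the active ones. Song, Lu, Ma & Jeng (2014) proposed a weighted Kendall correlation for this purpose. They proved sure screening for $\log p=o(n^{1-2\kappa})$ when the marginal signals are at least of order $n^{-\kappa}$. Under symmetry conditions they verified this signal assumption for the transformation models
$$H(T)=m(X)+\eta,\tag{1}$$
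where $H$ is increasing and $m$ is monotone in each coordinate. Their censoring time is independent of $(T,X)$, and they close by raising the question of covariate-dependent censoring.

Available answers restrict the censoring or the model. He et al. (2013) let censoring be explained by one predictor at a time. For general single-index hazards, Gorst-Rasmussen & Scheike (2013) let it depend only on inactive predictors; they also treat additive hazards with Gaussian predictors. New marginal utilities continue to be proposed (Chen et al., 2026), but we know of no result identifying what is achievable in (1) under general censoring. Without censoring, Gamarnik & Gaudio (2019) recover the support of a sparse monotone regression from pairwise comparisons.

The closest lower bounds concern other problems. Robins & Ritov (1997) showed that unknown selection probabilities cause a curse of dimensionality, and Robins et al. (2009) quantified it for functionals over Hölder classes. Neykov et al. (2021) studied conditional independence testing under smoothness assumptions. Our selection exponent $2/(s+1)$ is what the formula of Robins et al. (2009) suggests for a Lipschitz regression with arbitrary selection probabilities in $s-1$ dimensions.

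In this paper we show that screening has a different exponent, $(2s-1)/(s^2-1)$, which to our knowledge is new. It arises because a monotone hazard can jump only across surfaces, and the data locate those surfaces only approximately. We give a procedure that exploits this, a matching lower bound, and the corresponding result for selection. We then identify a broad class of censoring mechanisms under which marginal screening remains optimal.

## 2. Localized Rank Screening

Let $T$ be the failure time, $C$ the censoring time and $X=(X_1,\ldots,X_p)$ the covariates. Follow-up ends at time 1, so $0\le C\le1$. We observe independent copies of $(X,V,\Delta)$, where $V=\min(T,C)$ and $\Delta=I(T\le C)$. Write $\lambda(t\mid x)$ and $\Lambda(t\mid x)$ for the hazard and cumulative hazard, and $S(t\mid x)=\mathrm{pr}(T\ge t\mid X=x)$.

The active set $\mathscr M_\star$ consists of the coordinates on which $S(t\mid x)$, $t\le 1$, depends. We measure the importance of $X_j$ by
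$$\iota_j=E|S(1\mid X)-S(1\mid X^{(j)})|,$$
where $X^{(j)}$ is $X$ with its $j$th coordinate redrawn independently. This quantity involves neither the censoring nor any screening statistic.

The procedure needs only an upper bound $s\ge2$ on $|\mathscr M_\star|$. It splits the data into a fixed number of equal samples. Since this affects only constants, we let $n$ denote the size of each. Put
$$d=s-1,\qquad N=\lceil24s\log p\rceil,\qquad\delta_n=(N/n)^{1/2},\qquad h_m=2^{-m},$$
and use the levels $m\ge0$ for which $h_m\ge\delta_n$.

Encode the outcome by a vector $\psi=\psi(V,\Delta)\in\ell^2$. It has one coordinate $\Delta/4$, and one coordinate $2^{-l/20}I(V\in J)/4$ for each dyadic interval $J\subset[0,1]$ of length $2^{-l}$, $l\ge1$. Then $\|\psi\|\le1$. Inner products of these vectors are geometric sums, and only inner products are needed.

Carry out the following steps for every $j$, every set $B$ of $d$ other covariates, and every choice of signs for these $s$ covariates. After the sign changes, write $Z=X_B$.

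*Step 1.* Cut each covariate at its empirical quantiles in sample 1, at the multiples of $h_m$. This divides the range of $Z$ into $h_m^{-d}$ cells of level $m$. Call a cell $D$ interior if it has neighbours $D^+$ and $D^-$, obtained by moving one bin up or one bin down in every coordinate. Let $\xi=1$ if $X_j$ exceeds its empirical median and $\xi=-1$ otherwise.

*Step 2.* For each interior cell, use sample 2 to compute the Nelson–Aalen estimates at time 1 in two groups: $\hat A^+(D)$ in $\{Z\in D^+,\xi=1\}$ and $\hat A^-(D)$ in $\{Z\in D^-,\xi=-1\}$. Let $D_l(z)$ be the level-$l$ cell containing $z$, and put
$$\hat o_m(z)=1\wedge\min_{l\le m:\ D_l(z)\text{ interior}}\Big[\,|\hat A^+\{D_l(z)\}-\hat A^-\{D_l(z)\}|+(nh_l^d)^{-1/2}\Big].$$
Define the weights $\omega_0=1$ and $\omega_m=\hat o_{m-1}^{9/10}$. They are large where the hazard may change quickly.

*Step 3.* For each level $m$, use sample 3 to compute
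$$\hat a(D)=\frac1{nh_m^d}\sum_iI(Z_i\in D)\,\xi_i\psi_i,\qquad\sigma^2=(2h_m)^d\sum_D\omega_m(D)^2\|\hat a(D)\|^2,$$
where $D$ runs over the level-$m$ cells.

*Step 4.* Divide sample 4 into $N$ blocks of size $\lfloor n/N\rfloor$. In each block average $\xi\,\omega_m(Z)\langle\hat a\{D_m(Z)\},\psi\rangle$, and let $\hat\theta$ be the median of the averages.

The selected set $\hat{\mathscr M}$ contains $j$ if $\hat\theta>6\sigma\delta_n$ for some $B$, signs and level. No censoring distribution is estimated, and the covariates enter only through their ranks.

Several ingredients are familiar: multiscale quadratic statistics (Ingster & Suslina, 2003), learning a test direction on separate data (Lundborg et al., 2024), block comparisons for monotone functions (Deng & Zhang, 2020), and medians of means (Lugosi & Mendelson, 2019). The sharp exponent comes from the weights in Step 2.

## 3. Sure Screening Property

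Fix $s\ge2$, $b\in(0,1)$, $L>0$, $c_0>0$ and $\kappa\in(0,1/2)$. Let $\mathscr P_n$ be the class of distributions satisfying the following conditions.

A. Given $X$, the times $T$ and $C$ are independent, and $\mathrm{pr}(C=1\mid X)\ge b$.

B. On $[0,1]$ we have $0\le\lambda\le L$, and $|\mathscr M_\star|\le s$. For each $j$, the hazard is either everywhere nondecreasing or everywhere nonincreasing in $x_j$.

C. The covariates are independent, with unknown continuous distributions.

D. For all $j\in\mathscr M_\star$, $\iota_j\ge\varepsilon=c_0n^{-\kappa}$.

Condition A lets censoring depend on all $p$ covariates, with no smoothness or sparsity. Model (1) has the monotonicity in Condition B whenever $\eta$ has a nondecreasing hazard, as in the proportional hazards, proportional odds and normal transformation models. Condition C removes confounding among the predictors, so that any difficulty is due to censoring. Define
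$$\zeta=\min\Big\{1-2\kappa,\ \ 2+\frac1{s-1}-(s+1)\kappa\Big\}.$$

**Theorem 1.** *Let $p\ge n^2$.*

*(i) If $\log p=o(n^\zeta)$, localized rank screening satisfies*
$$\inf_{\mathscr P_n}\mathrm{pr}\big(\mathscr M_\star\subset\hat{\mathscr M},\ |\hat{\mathscr M}|\le n/\log p\big)\to1 .$$

*(ii) If $n^\zeta=o(\log p)$, every procedure satisfies*
$$\inf_{\mathscr P_n}\mathrm{pr}\big(\mathscr M_\star\subset\hat{\mathscr M},\ |\hat{\mathscr M}|\le p^{1/2}\big)\to0 .$$
*This remains true on the subclass in which $T$ is exponential given $X$, and $C$ is the minimum of two conditionally independent times, one stochastically increasing and the other stochastically decreasing in every covariate.*

For $s\le3$ we have $\zeta=1-2\kappa$, so the range of Song et al. (2014) survives every censoring mechanism allowed by Condition A. For $s\ge4$ it survives exactly when $\kappa\le s/(s-1)^2$. Beyond that point the admissible dimension falls more quickly, and sure screening is impossible once $\kappa\ge(2s-1)/(s^2-1)$. Since $b$ may be close to one, an arbitrarily small fixed rate of loss to follow-up produces this effect.

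The exponent can be understood as follows. Censoring can conceal an effect in a layer of thickness $\varepsilon$ around a surface where the hazard jumps. Only pairs of subjects within distance $\varepsilon$ of each other reveal the concealment. The data place the surface within a band of width $n^{-1/d}$. That band contains about $n^{2-1/d}\varepsilon^d$ close pairs, of which a fraction $\varepsilon n^{1/d}$ lie in the layer. The squared signal-to-noise ratio is therefore $n^{2+1/d}\varepsilon^{d+2}$, and it must exceed $\log p$.

## 4. Selection of the active set

A screening rule may keep a variable merely because it affects censoring. A selection rule must decide whether the variable affects failure, and this needs a stronger signal.

**Theorem 2.** *(i) If $p\ge n^2$, $\log p=o(n^\zeta)$ and $\kappa<2/(s+1)$, there is a procedure with $\inf_{\mathscr P_n}\mathrm{pr}(\hat{\mathscr M}=\mathscr M_\star)\to1$.*

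*(ii) If $\kappa>2/(s+1)$, then for any $p\ge s$ every procedure satisfies $\limsup_n\inf_{\mathscr P_n}\mathrm{pr}(\hat{\mathscr M}=\mathscr M_\star)\le1/2$.*

The procedure in (i) uses the value of $\varepsilon$. It screens first, and then compares candidate sets in pairs by stratified versions of Gehan's (1965) statistic. Table 1 gives the thresholds when $p\ge n^2$ grows polynomially.

**Table 1.** *Critical values of $\kappa$*

| | $s\le3$ | $s=4$ | $s=5$ | $s=10$ | general $s\ge4$ |
|---|---|---|---|---|---|
| Sure screening | $1/2$ | $7/15$ | $3/8$ | $19/99$ | $(2s-1)/(s^2-1)$ |
| Consistent selection | $1/2$ | $2/5$ | $1/3$ | $2/11$ | $2/(s+1)$ |

## 5. Application to transformation models for the censoring time

Theorem 1(ii) uses two monotone censoring mechanisms. With only one, marginal screening suffices and Conditions A–C can be replaced by the following.

C1. We have $T=\phi(X,\eta)$ and $C=\chi(X,\eta')$, where $(\eta,\eta')$ is independent of $X$. Each of $\phi$ and $\chi$ is monotone in each covariate, in a direction that does not depend on the other arguments.

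C2. For all $x$, $\mathrm{pr}\{\chi(x,\eta')=1\mid\eta\}\ge b$ and $S(1\mid x)\ge b$.

C3. Each active covariate is independent of the other covariates that enter $\phi$ or $\chi$.

Condition C1 holds if both times follow (1), with $C$ truncated at 1. The errors may be dependent, so the censoring may be informative. The number of active covariates is unrestricted.

Let $V^*=V$ if $\Delta=1$ and $V^*=1$ otherwise. Then $V\le T\wedge1\le V^*$, as in the bounds of Peterson (1976). Let $\tau_j$ and $\tau_j^*$ be the Kendall correlations of $X_j$ with $V$ and $V^*$, where the Kendall correlation of $U$ and $Y$ is $E\{\mathrm{sgn}(U-U')\,\mathrm{sgn}(Y-Y')\}$ for an independent copy $(U',Y')$. With hats denoting the corresponding U-statistics, put
$$\tilde{\mathscr M}=\{j:\max(|\hat\tau_j|,|\hat\tau_j^*|)\ge\gamma_n\},\qquad\gamma_n=b^3\varepsilon/2 .$$

**Theorem 3.** *Under Conditions C1–C3, $\max(|\tau_j|,|\tau_j^*|)\ge b^3\iota_j$ for every active $j$. If Condition D also holds, then*
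$$\mathrm{pr}\big\{\mathscr M_\star\subset\tilde{\mathscr M},\ |\tilde{\mathscr M}|\le8\gamma_n^{-2}\lambda_{\max}(\Sigma)\big\}\ge1-4p\exp(-\lfloor n/2\rfloor\gamma_n^2/8),$$
*where $\Sigma$ is the Kendall correlation matrix of $X$.*

Thus the active variables are retained for $\log p=o(n^{1-2\kappa})$, although the distribution of $T$ need not be identifiable under informative censoring (Tsiatis, 1975). The uncensored example in the proof of Theorem 1(ii) shows that this range cannot be enlarged.

## 6. Discussion

For monotone hazards, the effect of covariate-dependent censoring depends on its form. One monotone mechanism leaves the screening rate unchanged. Two mechanisms whose labels are not recorded give the boundary in Theorem 1, and no mechanism satisfying Condition A gives a worse one.

Theorem 1 concerns fixed $s$ and independent covariates. Its procedure examines of order $p^s$ sets, and is meant to establish the boundary. Theorem 3 gives the method suited to routine use. We have not studied either numerically.

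The lower bounds are worst-case statements in which subjects drop out before the covariate effects begin. Narrower models may allow better rates. The screening boundary for dependent covariates, and selection at $\kappa=2/(s+1)$, remain open.

## Appendix

We write $x\lesssim y$ if $x\le Ky$ for a constant $K$ depending only on $(s,b,L,c_0,\kappa)$, and take $n$ large. Under Conditions A and B,
$$R(t\mid x)=\mathrm{pr}(V\ge t\mid X=x)\ge b_1=be^{-L}\qquad(t\le1).$$

### Proof of the sure screening property

**Lemma 1.** *(i) (Massart, 1990) An empirical distribution function satisfies $\mathrm{pr}(\|\hat F-F\|_\infty>t)\le2\exp(-2nt^2)$.*

*(ii) (Hoeffding, 1963) A U-statistic of order two with kernel in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2\exp(-\lfloor n/2\rfloor t^2/2)$.*

*(iii) Suppose that each of $N$ independent variables differs from $\theta$ by more than $t$ with probability at most $1/4$. Then their median does so with probability at most $e^{-N/8}$.*

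Part (iii) is Hoeffding's bound for a binomial tail.

By rank invariance we may take the covariates uniform on $[0,1]$, and extend the hazard monotonically to the closed cube. With probability at least $1-2pe^{-N/8}$, all empirical distribution functions in sample 1 have error at most $\delta_n/4$. Fix such a sample. Then every level-$m$ bin has probability in $[h_m/2,2h_m]$, and
$$(h_m/2)^d\le\mathrm{pr}(Z\in D)\le(2h_m)^d,\qquad|E\xi|\le\delta_n/2.\tag{A1}$$
Below, $E$ averages over a new observation, while $E_2$ and $E_3$ average over samples 2 and 3.

For the next two lemmas, fix an active $j$, a set $B\supset\mathscr M_\star\setminus\{j\}$, and signs that make the hazard nondecreasing. Let $\lambda_0(t\mid z)$ and $\Lambda_0(t\mid z)$ be the hazard and cumulative hazard with $X_j$ set to its empirical median. Put
$$\mu(z)=E|\Lambda(1\mid z,X_j)-\Lambda_0(1\mid z)|,\qquad\mu=E\mu(Z).$$
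The triangle inequality gives $\varepsilon/2\le\mu\le L$. Since $\xi(\lambda-\lambda_0)\ge0$,
$$E[\xi\{\Delta-\Lambda_0(V\mid Z)\}]=E\int_0^1R(t\mid X)\,\xi\{\lambda(t\mid X)-\lambda_0(t\mid Z)\}\,dt\ge b_1\mu.\tag{A2}$$
Let $o(D)$ be the difference between the values of $\Lambda_0(1\mid\cdot)$ at the top and bottom corners of $D$, and put $o_m(z)=o\{D_m(z)\}$.

**Lemma 2.** *We have $Eo_m(Z)\lesssim h_m$. There are vectors $g(z)$ with $\|g(z)\|\lesssim1$ and $\Delta-\Lambda_0(V\mid z)=\langle g(z),\psi\rangle$. For $z,z'$ in the same level-$m$ cell,*
$$|\langle g(z)-g(z'),\psi\rangle|\le o_m(z),\qquad\|g(z)-g(z')\|^2\lesssim o_m(z)^{19/10}.$$

*Proof.* The cells form at most $dh_m^{1-d}$ diagonal chains. Along each chain the values $o(D)$ telescope to at most $L$, so (A1) gives the first claim.

Let $F$ be $L$-Lipschitz on $[0,1]$, with $F(0)=0$ and total variation at most $o\le L$. If $v_l$ is the left endpoint of the level-$l$ dyadic interval containing $v$, then
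$$F(v)=\sum_{l\ge1}\{F(v_l)-F(v_{l-1})\}.$$
At level $l$ the nonzero coefficients are increments of $F$ over disjoint intervals of length $2^{-l}$. Hence $F(V)=\langle g_F,\psi\rangle$, where $g_F$ is linear in $F$ and
$$\|g_F\|^2\le16\sum_{l\ge1}2^{l/10}\,o\min(o,L2^{-l})\lesssim o^{19/10}.$$
Apply this to $\Lambda_0(\cdot\mid z)$ and use the first coordinate of $\psi$ to represent $\Delta$. This defines $g(z)$. By monotonicity of the hazard, $\Lambda_0(\cdot\mid z)-\Lambda_0(\cdot\mid z')$ has total variation at most $o_m(z)$, which gives both inequalities. ∎

**Lemma 3.** *For all $z$, $E_2\{o_m(z)/\hat o_m(z)\}^{9/10}\lesssim1$. If $d\ge3$, then*
$$E_2E\{\hat o_m(Z)^{9/5}\}\lesssim h_m+\mu+n^{-1/d}.$$

*Proof.* In a group $\mathcal D$ defined by the covariates, observed failures have intensity $Y(t)\lambda_{\mathcal D}(t)$. Here $Y(t)$ is the number at risk and
$$\lambda_{\mathcal D}=E(R\lambda\mid\mathcal D)/E(R\mid\mathcal D)\le L.$$
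Put $A=\int_0^1\lambda_{\mathcal D}\,dt$. The Nelson–Aalen estimate differs from $\int_0^1I(Y>0)\lambda_{\mathcal D}\,dt$ by a martingale with variance $E_2\int_0^1I(Y>0)Y^{-1}\lambda_{\mathcal D}\,dt$ (Andersen et al., 1993, §IV.1).

The count $Y(t)$ is binomial, with success probability $\pi\ge b_1\mathrm{pr}(\mathcal D)$. It satisfies $E_2\{I(Y>0)/Y\}\le2/(n\pi)$ and $\mathrm{pr}(Y=0)\le1/(n\pi)$. For the two groups attached to an interior cell of level $l$, it follows that
$$E_2(\hat A^\pm-A^\pm)^2\lesssim\nu_l^2,\qquad\nu_l=(nh_l^d)^{-1/2}.\tag{A3}$$

Write $\Gamma(D)=A^+-A^-$, and let $\bar\mu(D)$ be the average of $\mu(z)$ over $D$. Since $\lambda_{\mathcal D}$ is a weighted average of $\lambda$ with weights in $[b_1,1]$, monotonicity gives
$$o(D)\le\Gamma(D)\lesssim o(D^-)+o(D)+o(D^+)+\bar\mu(D^-)+\bar\mu(D^+).\tag{A4}$$

Let $o=o_m(z)>0$ and $u<\min(1,o/2)$. The event $\hat o_m(z)\le u$ requires a level $l\le m$ with $\nu_l\le u$ at which $|\hat A^+-\hat A^-|\le u$. At that level $\Gamma\ge o$ by (A4). Therefore (A3) yields
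$$\mathrm{pr}\{\hat o_m(z)\le u\}\lesssim\sum_{l:\nu_l\le u}\nu_l^2/o^2\lesssim u^2/o^2 .$$
The same bound is trivial for larger $u$, because $o\le L$. Integration proves the first claim.

For the second, set $\Gamma=1$ on cells that are not interior. These have total probability $\lesssim h_l$. By (A1), (A4) and Lemma 2, $E\Gamma\{D_l(Z)\}\lesssim h_l+\mu$. Define
$$\vartheta(z)=1\wedge\min_{l\le m}[\Gamma\{D_l(z)\}+\nu_l].$$
Applying (A3) at the minimizing level gives $E_2\hat o_m(z)^2\lesssim\vartheta(z)^2$, and hence $E_2\hat o_m(z)^{9/5}\lesssim\vartheta(z)^{9/5}$.

For $0<u<1$, take the largest $l\le m$ with $\nu_l\le u/2$. Then $h_l\lesssim h_m+(nu^2)^{-1/d}$, and Markov's inequality gives
$$\mathrm{pr}\{\vartheta(Z)>u\}\lesssim u^{-1}\{h_m+\mu+(nu^2)^{-1/d}\}.$$
If there is no such $l$, then $nu^2<4$ and the bound is trivial. Multiply by $u^{4/5}$ and integrate over $(0,1)$. The integral converges because $1/5+2/d<1$. ∎

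*Proof of Theorem 1(i).* For any statistic in Step 4, put $U(Z)=\omega_m(Z)\hat a\{D_m(Z)\}$ and $\theta=E\{\xi\langle U(Z),\psi\rangle\}$. By (A1), $E\|U\|^2\le\sigma^2$, so each block average has variance at most $2\sigma^2\delta_n^2$. There are at most $(2p)^s(1+\log_2n)$ statistics, and $e^{-N/8}\le p^{-3s}$. By Chebyshev's inequality and Lemma 1(iii), with probability tending to one all of them satisfy
$$|\hat\theta-\theta|\le3\sigma\delta_n.\tag{A5}$$

*Size of the selected set.* Let $\Psi(X)=E(\psi\mid X)$, and write $\Psi=\sum_A\Psi_A$ for its orthogonal analysis-of-variance decomposition over sets $A$ of covariates (Efron & Stein, 1981). On (A5), a retained $j$ has a statistic with $\theta>3\sigma\delta_n$. By (A1),
$$E\langle(\xi-E\xi)U(Z),\Psi(X)\rangle>2\sigma\delta_n .$$
The function $(\xi-E\xi)U(Z)$ has $L^2$ norm at most $\sigma$. Its components all have $j\in A$ and $|A|\le s$. Thus
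$$\sum_{A\ni j,\,|A|\le s}E\|\Psi_A\|^2\ge4\delta_n^2.$$
Summing over the retained $j$ gives $4\delta_n^2|\hat{\mathscr M}|\le s$, so $|\hat{\mathscr M}|\le n/\log p$.

*Existence of a useful level.* Fix an active $j$, with $B$ and signs as in Lemmas 2 and 3. Let $a_m$ and $g_m$ be the conditional expectations of $\xi\psi$ and $g(Z)$ given the level-$m$ cell, and put $g_{-1}=0$.

By Lemma 2 there is a level $M$ with $h_M\asymp\mu$ and $Eo_M(Z)\le b_1\mu/2$. The procedure uses this level, because $\delta_n=o(\varepsilon)$. Define
$$Q_m=E(\omega_m\|a_m\|^2),\qquad F_m=E(\|g_m-g_{m-1}\|^2/\omega_m),\qquad W_m=E\omega_m^2 .$$
By (A2), Lemma 2 and the Cauchy–Schwarz inequality,
$$b_1\mu/2\le E\{\xi\langle g_M,\psi\rangle\}=\sum_{m=0}^ME\langle a_m,g_m-g_{m-1}\rangle\le\sum_{m=0}^M(Q_mF_m)^{1/2}.\tag{A6}$$

Lemmas 2 and 3 give $E_2F_m\lesssim h_m$. Always $W_m\le1$, and for $d\ge3$ and $m\le M$ we have $E_2W_m\lesssim h_m+n^{-1/d}$. Put
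$$t_m=\{NW_m/(n^2h_m^d)\}^{1/2}+N/n.$$
Hölder's inequality and summation over the dyadic levels give
$$E_2\sum_{m=0}^M(t_mF_m)^{1/2}\lesssim\delta_n+\Big(\frac N{n^2}\Big)^{1/4}\Big\{\log n+I(d\ge3)\big(\mu^{3-d}+n^{-1/d}\mu^{2-d}\big)^{1/4}\Big\}.\tag{A7}$$
Divide the right side by $\mu\ge\varepsilon/2$ and raise it to the fourth power. The result is at most a constant times
$$\Big(\frac N{n^{1-2\kappa}}\Big)^2+\frac{N\log^4n}{n^{2-4\kappa}}+\frac N{n^{2-(d+1)\kappa}}+\frac N{n^{2+1/d-(d+2)\kappa}}\lesssim\frac N{n^\zeta}.$$
For the third term, $2-(d+1)\kappa$ is at least $1-2\kappa$ when $\kappa\le1/d$, and at least $2+1/d-(d+2)\kappa$ otherwise.

Let $K_n=(n^\zeta/N)^{1/4}$, which tends to infinity. We have shown that (A7) is $\lesssim\mu/K_n$. If $Q_m<K_nt_m$ for all $m\le M$, then (A6) gives $\sum_m(t_mF_m)^{1/2}\gtrsim\mu K_n^{-1/2}$. By Markov's inequality this has probability $\lesssim K_n^{-1/2}$.

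*Power at that level.* Fix sample 2 and a level with $Q_m\ge K_nt_m$. As a function of sample 3,
$$\theta=\frac1n\sum_i\frac{\mathrm{pr}\{Z\in D_m(Z_i)\}}{h_m^d}\,\omega_m(Z_i)\,\xi_i\langle\psi_i,a_m(Z_i)\rangle .$$
Its mean is at least $2^{-d}Q_m$, and its variance is at most $4^dQ_m/n\lesssim Q_m^2/K_n$. Also $E_3\|\hat a(D)\|^2\lesssim\|a_m(D)\|^2+(nh_m^d)^{-1}$, so
$$\delta_n^2E_3\sigma^2\lesssim\frac Nn\Big(Q_m+\frac{W_m}{nh_m^d}\Big)\lesssim\frac{Q_m^2}{K_n}.$$
With probability $1-O(K_n^{-1})$ we therefore have $\theta\ge2^{-d-1}Q_m>9\sigma\delta_n$. On (A5), $j$ is then retained. A union bound over at most $s$ active variables completes the proof. All bounds are uniform over $\mathscr P_n$. ∎

### Proof of the lower bound for screening

We use mixtures that agree on isolated observations, in the manner of Robins & Ritov (1997) and Robins et al. (2009). They are placed on antichains, as in lower bounds for isotonic regression (Han et al., 2019). The additional device is to randomize the position of a fine antichain inside each cell of a coarse one.

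Suppose that $f_0$ and $f_1$ are mixtures of products of $k$ densities, each with values in $[K^{-1},K]$ relative to a probability measure. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives
$$\mathrm{KL}(f_1,f_0)\le K^k\|f_1-f_0\|_\infty^2 .\tag{A8}$$

*Proof of Theorem 1(ii).* We construct laws $P_0$ and $P_j$, $j>d$, for the whole sample, with $\mathrm{KL}(P_j,P_0)\lesssim n^\zeta$. Each $P_j$ is a mixture that puts weight $1-o(1)$ on members of the stated subclass in which $j$ is active.

This suffices. Let $\mathcal E_j=\{j\in\hat{\mathscr M},|\hat{\mathscr M}|\le p^{1/2}\}$. Since $\sum_jP_0(\mathcal E_j)\le p^{1/2}$, some $j>d$ has $P_0(\mathcal E_j)\le2p^{-1/2}$. For that $j$, the data-processing inequality gives
$$P_j(\mathcal E_j)\le\frac{\mathrm{KL}(P_j,P_0)+\log2}{\log(p^{1/2}/2)}\to0 .$$

All covariates are uniform on $[0,1]$. If $\zeta=1-2\kappa$, take $C=1$. Let the hazard be $L/2$ under $P_0$ and $L/2+4e^{L/2}\varepsilon I(X_j>1/2)$ under $P_j$. Then $\iota_j\ge\varepsilon$, and the divergence is $\lesssim n\varepsilon^2$.

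Suppose now that $\zeta<1-2\kappa$. Then $\kappa>(d+1)/d^2$, so $\kappa>1/d$ and $d\ge3$. Fix $\beta\in(0,1/2]$ with $e^{-14\beta}\ge b$, and put
$$\gamma=e^{-L/2}-e^{-L},\qquad r=\lceil n^{1/d}\rceil,\qquad q=\Big\lfloor\frac{\gamma\beta}{4d^2r\varepsilon}\Big\rfloor\to\infty .$$

*Construction.* Let $Z=(X_1,\ldots,X_d)$ and $y=I(X_j>1/2)$. Divide the range of $Z$ into $r^d$ equal coarse cubes, and each of these into $q^d$ equal fine cubes. Index each grid from zero. The height of a cube is the sum of its indices in its own grid.

Call a coarse cube middle if its height is $\lfloor d(r-1)/2\rfloor$. This is a most frequent height, so there are between $r^{d-1}/d$ and $r^{d-1}$ middle cubes. Independently in each middle cube, choose a height uniformly from $\{0,\ldots,d(q-1)\}$. The fine cubes of the chosen heights form the layer.

Any other point lies below or above the layer, according to its coarse height or, within a middle cube, its fine height. Put $f=0$ below the layer and $f=1$ above it. Independently on each cube of the layer, choose $f$ as follows.

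- Under $P_0$, $f$ is $0$ or $1$ with equal probabilities.
- Under $P_j$, $f$ is $0$, $1$ or $y$, with probabilities $(1-\beta)/2$, $(1-\beta)/2$ and $\beta$.

Points in different cubes of the layer are incomparable, and $f$ is nondecreasing. Let $T$ have the constant hazard $L(1+f)/2$.

Let $C=1$ with probability $w=e^{-12\beta}u$, and $C=0$ otherwise. Under $P_0$, take $u=1$. Under $P_j$, take $u=1$ off the layer. On the layer take $u=1/(1+\beta)$ where $f=y$, and $u=1/(1-\beta)$ where $f\ne y$. Since $|\log u|\le2\beta$, we have $b\le w\le e^{-10\beta}$.

To factor the censoring, let $v=0$ below the layer, $v=1+y$ on it, and $v=3$ above it. The function $v$ is nondecreasing, and comparable points with the same $v$ have the same $u$. Hence $w_1=ue^{-4\beta(3-v)}$ is nondecreasing and $w_2=e^{-4\beta v}$ is nonincreasing. Both lie in $(0,1]$, and $w=w_1w_2$. Thus $C$ is the minimum of two conditionally independent monotone times with values in $\{0,1\}$.

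*Signal strength.* The function $f$ agrees with $I(\sum_{i\le d}X_i>d/2)$ outside a set of volume $O(1/r)$. Therefore $\iota_1,\ldots,\iota_d$ are bounded away from zero.

The importance $\iota_j$ is $\gamma/2$ times the volume of the cubes assigned the function $y$. That volume has mean at least $\beta/(d^2rq)$. It is a sum of at most $r^{d-1}$ independent terms, each at most $r^{-d}/q$, so its variance is $o\{(rq)^{-2}\}$. With probability tending to one, $\iota_j\ge\gamma\beta/(4d^2rq)\ge\varepsilon$.

*Divergence.* Condition on all covariates, which have the same law under $P_j$ and $P_0$. Under both laws the outcomes in different coarse cubes are independent, and the laws agree outside the middle cubes. Given $(f,w)$, the density of one outcome lies in a fixed interval $[K^{-1},K]$. The reference measure here is the equal mixture of a dropout at zero and the outcome law with hazard $L/2$ and $C=1$.

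Consider a subject who is alone in a cube of the layer. Under both laws, and for either value of $y$,
$$\mathrm{pr}(C=1,f=0)=\mathrm{pr}(C=1,f=1)=e^{-12\beta}/2 .$$
So, given its chosen height, a middle cube has the same outcome law under $P_j$ and $P_0$ unless two subjects share a cube of the layer.

Suppose a middle cube contains $k$ subjects, and let $\mathcal C$ be the event that two of them share a fine cube. Each fine cube belongs to the layer with probability at most $1/q$. The two mixture densities therefore differ by at most $K^kk\,q^{-1}I(\mathcal C)$. By (A8), this middle cube contributes at most $K^{3k}k^2q^{-2}I(\mathcal C)$ to the divergence.

Now $\mathrm{pr}(\mathcal C\mid k)\le k^2q^{-d}$. Also $k$ is binomial with mean at most one, so $E(K^{3k}k^4)\lesssim1$. Summing over the middle cubes,
$$\mathrm{KL}(P_j,P_0)\lesssim r^{d-1}q^{-d-2}\lesssim r^{2d+1}\varepsilon^{d+2}\lesssim n^{2+1/d-(d+2)\kappa}=n^\zeta.\qquad∎$$

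### Proof of the results on selection

*Proof of Theorem 2(i).* By Theorem 1 we may restrict attention to at most $n$ covariates that include $\mathscr M_\star$. We use two further samples. Put $h=1/\lceil\varepsilon^{-1}\log n\rceil$.

*Two partitions.* On the quantile scale, the fine partition has bins of length $h$. The coarse partition of $[0,1/2]$ has endpoints $u_0=0$ and $u_{i+1}=u_i+h+u_i/\log n$, with the last incomplete bin merged with its neighbour. Reflect it onto $[1/2,1]$. It has $O(\log^2n)$ bins.

Estimate the cut points from the first new sample. By Lemma 1(i), with probability tending to one all quantile errors are at most $(n^{-1}\log n)^{1/2}=o(h)$. Bin probabilities are then within a factor of two of their nominal lengths.

Let $F:[0,1]\to[0,L]$ be monotone and $U$ uniform. Draw $U'$ uniformly from the bin of $U$, and let $U''$ be an independent uniform variable. Then
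$$E|F(U)-F(U')|\lesssim\begin{cases}h&\text{for the fine partition},\\ h+E|F(U)-F(U'')|/\log n&\text{for the coarse partition}.\end{cases}\tag{A9}$$
Indeed, a monotone function is a mixture of steps, so it is enough to consider $F=I(\cdot>t)$. The left side is at most the probability of the bin containing $t$. For the coarse partition this is $\lesssim h+\min(t,1-t)/\log n$, while $E|F(U)-F(U'')|=2t(1-t)$.

*Pairwise comparisons.* Take distinct candidate sets $J,J'$ of size at most $s$, and $j$ in their symmetric difference. Stratify finely on $J\cap J'$, which has at most $d$ elements. Stratify coarsely on the other members of $J\cup J'$, except $j$. There are $\lesssim h^{-d}(\log n)^{4s}$ strata.

Let $\pi_D$ be the nominal probability of stratum $D$. Consider the U-statistic over ordered pairs with kernel
$$\sum_D\pi_D^{-1}I(X\in D,X'\in D)\,\mathrm{sgn}(X_j-X_j')\,\Delta\,I(V\le V'),$$
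and call its mean $\rho_j$. Compute it on each of $\lceil24s\log n\rceil$ blocks of the second new sample, and let $\hat\rho_j$ be the median.

The conditional mean of the kernel given either observation is bounded. Its second moment is at most a constant times the number of strata. The variance in one block is therefore
$$\lesssim n^{-1}\log n+n^{-2}h^{-d}(\log n)^{4s+2}=o(h^2),$$
because $2\kappa<1$ and $(d+2)\kappa<2$. By Lemma 1(iii), with probability tending to one $|\hat\rho_j-\rho_j|\le h$ in all comparisons.

Define $t(J,J')=\max_{j\in J\setminus J'}|\hat\rho_j|$, with the value $\varepsilon/(\log n)^{1/2}$ if $J\subset J'$. Say that $J$ beats $J'$ if $t(J,J')>t(J',J)$. At most one set beats all others, and we select it if it exists.

*The active set wins.* Take $J=\mathscr M_\star$, and put
$$e_i=E|\Lambda(1\mid X)-\Lambda(1\mid X^{(i)})|\ge\iota_i,\qquad e=\sum_{i\in J\setminus J'}e_i .$$
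Let $E^*$ refer to drawing a stratum with its true probability, and then drawing $X$ and $X'$ independently within it. Symmetrizing the kernel gives
$$\rho_j=\frac12E^*\Big[\frac{\mathrm{pr}(D)}{\pi_D}\,\mathrm{sgn}(X_j-X_j')\int_0^1R(t\mid X)R(t\mid X')\{\lambda(t\mid X)-\lambda(t\mid X')\}\,dt\Big].$$

Expand the hazard difference by changing one coordinate at a time, beginning with $j$. Under $E^*$ the pairs $(X_i,X_i')$ are independent across $i$, and each member has the original marginal law. The change in coordinate $j$ contributes zero if $j$ is inactive. If $j$ is active, its integrand has constant sign, and its contribution is $\gtrsim e_j$ in absolute value. By (A9), all other changes together contribute $\lesssim h+e/\log n$.

If $J\not\subset J'$, then $e\ge\varepsilon$, so $t(J,J')\gtrsim e$ while $t(J',J)=o(e)$. If $J\subset J'$, then $e=0$, so $t(J',J)\lesssim h=o\{t(J,J')\}$. In both cases $\mathscr M_\star$ beats $J'$. ∎

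*Proof of Theorem 2(ii).* Here $d\ge3$, since $2/(d+2)<\kappa<1/2$. Let the covariates be uniform, with $Z=(X_1,\ldots,X_d)$ and $\xi=\mathrm{sgn}(X_s-1/2)$. Fix $\beta\in(0,1/4)$ with $(1-2\beta)(1-\beta)\ge b$, and put
$$a=\min(1,L)/2,\qquad r=\lfloor a\beta/(8d\varepsilon)\rfloor,\qquad\alpha=1/(8dr).$$

Divide the range of $Z$ into $r^d$ equal cubes and give them independent fair signs $\varsigma$. On a cube of height $l$, define
$$\pi_0=\frac14+\frac l{2dr},\qquad\pi_1=\pi_0+\alpha(\varsigma+\beta\xi),\qquad w=(1-2\beta)(1-\beta\varsigma\xi).$$
In model $i\in\{0,1\}$, let $S(t\mid x)=1-a\pi_it$ on $[0,1]$. Let $C=1$ with probability $w$, and $C=0$ otherwise.

Both $\pi_0$ and $\pi_1$ are nondecreasing with values in $[1/8,7/8]$, so Conditions A–C hold. The first $d$ importances are bounded away from zero. The covariate $X_s$ is inactive in model 0, while $\iota_s=a\alpha\beta\ge\varepsilon$ in model 1.

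The density of one outcome is affine in $(w,w\pi_i)$. Relative to the equal mixture of a dropout, a uniform failure time and survival to time 1, it lies in a fixed interval $[K^{-1},K]$. Averaging over $\varsigma$ gives $E(w\pi_1)=E(w\pi_0)$. Hence, given the covariates, the two mixtures agree on every cube containing at most one subject.

On a cube with $k\ge2$ subjects, the densities differ by $\lesssim kK^k\alpha$. The count $k$ is binomial with mean $nr^{-d}\le1$. By (A8), the total divergence is
$$\lesssim r^d\alpha^2E\{K^{3k}k^2I(k\ge2)\}\lesssim r^d\alpha^2(nr^{-d})^2\lesssim n^2\varepsilon^{d+2}\to0 .$$
By Pinsker's inequality the total variation distance tends to zero. The two mixtures have different active sets, so their probabilities of correct selection sum to at most $1+o(1)$. ∎

### Proof for monotone censoring

*Proof of Theorem 3.* Fix an active $j$, and change its sign if necessary so that $\phi$ is nondecreasing in $x_j$. If $\chi$ is also nondecreasing in $x_j$, then so is $V$. If $\chi$ is nonincreasing, then $V^*$ is nondecreasing. This is because a failure observed at the larger value of $x_j$ is also observed, and no later, at the smaller value. Let $Y$ denote $V$ in the first case and $V^*$ in the second.

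Take two independent subjects, marking the second by primes. Let $\tilde Y$ be the outcome of the first when its $X_j$ is replaced by $X_j'$. By C3, $\tilde Y$ and $Y'$ are independent and identically distributed given $(X_j,X_j')$. The Kendall correlation of $X_j$ and $Y$ therefore equals
$$E[\mathrm{sgn}(X_j-X_j')\{\mathrm{sgn}(Y-Y')-\mathrm{sgn}(\tilde Y-Y')\}]=E|\mathrm{sgn}(Y-Y')-\mathrm{sgn}(\tilde Y-Y')|,\tag{A10}$$
where the equality uses monotonicity.

Let the subscripts $-$ and $+$ denote the first subject's times at the smaller and larger of $X_j$ and $X_j'$. The event $\{T_-<1\le T_+\}$ has probability $\iota_j$. By C2, the event $\mathcal E=\{T_-<1\le T_+,\ C_-=1\}$ has probability at least $b\iota_j$. On $\mathcal E$, one of $Y$ and $\tilde Y$ equals 1 and the other is smaller.

Given $(X_j,X_j')$, the event $\{Y'=1\}$ is independent of $\mathcal E$ and has probability at least $b^2$. The integrand on the right of (A10) equals one when both events occur. This proves the bound $b^3\iota_j$.

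Next, $\|\tau\|^2=E\{\mathrm{sgn}(V-V')\sum_j\tau_j\,\mathrm{sgn}(X_j-X_j')\}\le(\tau^{\mathrm T}\Sigma\tau)^{1/2}$ by the Cauchy–Schwarz inequality. Thus $\|\tau\|^2\le\lambda_{\max}(\Sigma)$, and the same holds for $\tau^*$.

By Lemma 1(ii), all $2p$ estimates are within $\gamma_n/2$ of their means with the stated probability. On that event every active variable is retained. Every retained variable has $\max(|\tau_j|,|\tau_j^*|)\ge\gamma_n/2$, and there are at most $8\gamma_n^{-2}\lambda_{\max}(\Sigma)$ such variables. ∎

## References

Andersen PK, Borgan Ø, Gill RD, Keiding N. *Statistical Models Based on Counting Processes*. New York: Springer; 1993.

Chen S, Peng H, Zhou M. Model-free feature screening via revised Chatterjee's rank correlation for ultra-high dimensional censored data. 2026; arXiv:2603.27085.

Deng H, Zhang C-H. Isotonic regression in multi-dimensional spaces and graphs. *The Annals of Statistics*. 2020; 48:3672–3698.

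Efron B, Stein C. The jackknife estimate of variance. *The Annals of Statistics*. 1981; 9:586–596.

Fan J, Lv J. Sure independence screening for ultrahigh dimensional feature space (with discussion). *Journal of the Royal Statistical Society, Series B*. 2008; 70:849–911.

Gamarnik D, Gaudio J. Sparse high-dimensional isotonic regression. 2019; arXiv:1907.01715.

Gehan EA. A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika*. 1965; 52:203–223.

Gorst-Rasmussen A, Scheike T. Independent screening for single-index hazard rate models with ultrahigh dimensional features. *Journal of the Royal Statistical Society, Series B*. 2013; 75:217–245.

Han Q, Wang T, Chatterjee S, Samworth RJ. Isotonic regression in general dimensions. *The Annals of Statistics*. 2019; 47:2440–2471.

He X, Wang L, Hong HG. Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. *The Annals of Statistics*. 2013; 41:342–369.

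Hoeffding W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*. 1963; 58:13–30.

Ingster YI, Suslina IA. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer; 2003.

Lugosi G, Mendelson S. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*. 2019; 19:1145–1190.

Lundborg AR, Kim I, Shah RD, Samworth RJ. The projected covariance measure for assumption-lean variable significance testing. *The Annals of Statistics*. 2024; 52:2851–2878.

Massart P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *The Annals of Probability*. 1990; 18:1269–1283.

Neykov M, Balakrishnan S, Wasserman L. Minimax optimal conditional independence testing. *The Annals of Statistics*. 2021; 49:2151–2177.

Peterson AV. Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proceedings of the National Academy of Sciences*. 1976; 73:11–13.

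Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*. 1997; 16:285–319.

Robins J, Tchetgen Tchetgen E, Li L, van der Vaart A. Semiparametric minimax rates. *Electronic Journal of Statistics*. 2009; 3:1305–1321.

Song R, Lu W, Ma S, Jeng XJ. Censored rank independence screening for high-dimensional survival data. *Biometrika*. 2014; 101:799–814.

Tsiatis A. A nonidentifiability aspect of the problem of competing risks. *Proceedings of the National Academy of Sciences*. 1975; 72:20–22.
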